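# A Short Proof of the Gauge Theorem for Star-Shaped Sets

Claude

*Autonomous unpublished manuscript*

Rubinov and Yagubov call a closed subset of Euclidean space *star-shaped* if the origin is an interior point and no ray from the origin meets the boundary twice. Their main theorem identifies the gauges of these sets with the nonnegative, continuous, positively homogeneous functions. We derive it from one observation: a jump of the gauge would put a whole segment of a ray into the boundary. The argument treats bounded and unbounded sets alike and has no case distinctions. We then give a self-contained proof of their turn-pike theorem for continuous quasihomogeneous mappings with values in a compact family of star-shaped sets.

*Key words:* Gauge, Star-Shaped Sets, Positively Homogeneous Functions, Turn-Pike Sets.

## 1. Introduction

The passage from a set to its gauge is a standard tool in convex analysis [2] and in the geometry of numbers [3]. Rubinov and Yagubov [1, Theorem 1] described the sets that correspond in this way to continuous functions. This theorem is the basis of their paper, since the operations on star-shaped sets, the space which these sets generate and the geometrical description of directional derivatives all depend on it. Its substance is that a condition imposed on each ray separately forces continuity of the gauge $|\cdot|$ on the whole space.

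The proof in [1] begins by determining how the set $\Omega$ meets each ray. It then reduces continuity to properties of two level sets, takes a sequence $x_k\to x$ violating one of them, moves it to the boundary by the normalization $x_k/|x_k|$, and passes to the limit. Directions with $|x|=0$ form a separate case, which uses the fact that a ray contained in $\Omega$ misses the boundary. This is true but needs a further argument, since the definition allows one boundary point on each ray.

Another familiar route proves the two semicontinuities separately. After the same first step, closedness gives lower semicontinuity. For upper semicontinuity one proves that $\lambda\Omega\subset\operatorname{int}\Omega$ for $0\le\lambda<1$, which is the defining property of shrinkable neighborhoods (see Klee [4]), and then identifies the strict sublevel sets with dilates of $\operatorname{int}\Omega$. Later treatments of continuous gauges include Rubinov [5] and, in topological vector spaces, Moresco, Righi and Horta [6, Proposition 3.14] and Simon and Verovic [7, Section 2.3]. Balakumar [8] gives a sequential argument for star-like domains.

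In the first part of this paper (Section 2) we keep the first step and replace the rest by a single one: if $x_k\to x$ and $|x_k|\to\nu$, then $x/t$ is a boundary point for *every* $t$ strictly between $\nu$ and $|x|$. Since we divide by the fixed number $t$ instead of by values of the gauge, the value zero is not special and no bound on $|x_k|$ is required. We need neither the strict inclusion above, nor a description of the interior or the boundary by the gauge, nor a division into two semicontinuities. This is the sense in which the proof is simpler. We have made the step-by-step comparison only with the two routes just described, and so elementary an observation may have been noticed before.

The second part (Section 3) applies the result to prove the concluding theorem of [1], on the asymptotic behavior of trajectories. There the two main constructions are those of Rubinov and Yagubov, and our contribution is an arrangement which needs none of their auxiliary or quoted results.

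## 2. Gauges of star-shaped sets

**Definition** [1]. A set $\Omega$ in the $n$-dimensional Euclidean space $E_n$ is *star-shaped* if it is closed, $0\in\operatorname{int}\Omega$, and each ray $\{\lambda x\mid\lambda\ge0\}$, $x\neq 0$, contains at most one point of the boundary $\partial\Omega$.

Since $0\notin\partial\Omega$, the following holds for every $x\in E_n$, including $x=0$:

$$x/t\in\partial\Omega\quad\text{for at most one } t>0. \tag{1}$$

The *gauge* of $\Omega$ is the function

$$|x|_\Omega=\inf\{t>0\mid x/t\in\Omega\}.$$

A function $s$ is *positively homogeneous* if $s(\lambda x)=\lambda s(x)$ for all $x$ and all $\lambda\ge0$.

**Theorem 1** (Rubinov and Yagubov). *For a real-valued function $s$ on $E_n$ the following are equivalent:*

*(a) $s$ is positively homogeneous, nonnegative and continuous;*

*(b) $s$ is the gauge of a star-shaped set $\Omega$.*

*The set in (b) is necessarily $\Omega=\{x\mid s(x)\le1\}$.*

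**Proof.** (a) ⇒ (b). The set $\Omega=\{s\le1\}$ is closed and contains the open set $\{s<1\}$. Hence $0\in\operatorname{int}\Omega$ and $s=1$ on $\partial\Omega$. By homogeneity $s$ takes the value $1$ at most once on each ray, so $\Omega$ is star-shaped. Its gauge at $x$ is $\inf\{t>0\mid s(x)\le t\}=s(x)$.

(b) ⇒ (a). For any $x$, the set $\{t>0\mid x/t\in\Omega\}$ is closed in $(0,\infty)$ and contains all large $t$. It is an interval, because the two ends of a gap in it would both give boundary points, contrary to (1). Thus $s$ is finite and

$$x/t\in\Omega\iff s(x)\le t\qquad(x\in E_n,\ t>0). \tag{2}$$

In particular $\Omega=\{s\le1\}$. Nonnegativity and homogeneity are immediate from the definition of the gauge.

Suppose that $s$ is discontinuous at $x$. Then there are points $x_k\to x$ with $s(x_k)\to\nu\in[0,\infty]$ and $\nu\ne s(x)$. Take any $t$ strictly between $\nu$ and $s(x)$. By (2), for all large $k$ exactly one of the points $x_k/t$ and $x/t$ belongs to $\Omega$. Since $x_k/t\to x/t$, it follows that $x/t\in\partial\Omega$. This holds for a whole interval of values of $t$, contrary to (1). ∎

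**Remark.** With nets in place of sequences, the same proof works in any real topological vector space. The only compactness used is that of $[0,\infty]$.

## 3. Turn-pike sets of star-shaped mappings

We recall the setting of [1, Section 9]. Let $X\subset E_n$ be compact and star-shaped. Let $\Sigma$ be a family of star-shaped subsets of $X$ which is compact with respect to uniform convergence of the gauges on the unit sphere. Let $a:X\to\Sigma$ be Hausdorff continuous and *quasihomogeneous*, that is,

$$\lambda a(x)\subset a(\lambda x)\qquad(x\in X,\ 0\le\lambda\le1). \tag{3}$$

A *trajectory* is a sequence $x_0,x_1,\dots$ in $X$ with $x_{k+1}\in a(x_k)$. A finite sequence of this kind with at least one step will be called a *path*. By (3), multiplication by $\lambda\in[0,1]$ preserves both paths and trajectories. Write $R(x)$ for the set of endpoints of paths starting at $x$, and $\rho$ for the Euclidean distance. Three subsets of $X$ are associated with $a$.

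- $H$ is the set of *Poisson stable* points, that is, points with $x\in\operatorname{cl}R(x)$.
- $M$ is the intersection of all *turn-pike sets*. These are the star-shaped sets $U\subset X$ such that $\rho(x_k,U)\to0$ along every trajectory.
- $W$ is the intersection of the sets $W_h=\{x\in X\mid h(x)=\max_{y\in a(x)}h(y)\}$ over all functions $h$ *in equilibrium*. These are the continuous functions $h:X\to[0,\infty)$ with $h(y)\le h(x)$ whenever $y\in a(x)$.

**Theorem 2** (Rubinov and Yagubov [1, Theorem 4]). *Let $X$ and $\Sigma$ be compact as above, and let $a:X\to\Sigma$ be Hausdorff continuous and quasihomogeneous. Then $W=M=H$.*

**Proof.** Let $L$ be the set of all subsequential limits of all trajectories. Then $0\in L$ and $\lambda L\subset L$ for $0\le\lambda\le1$. We show that

$$M=\operatorname{cl}L\subset W\subset H\subset\operatorname{cl}L .$$

1\. *$M=\operatorname{cl}L$.* Every turn-pike set is closed and contains $L$, so $\operatorname{cl}L\subset M$. Conversely, for $\varepsilon>0$ put

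$$f(x)=\max\{|x|_X,\ \rho(x,L)/\varepsilon\}.$$

This function is continuous by Theorem 1. For $0\le\lambda\le1$ the inclusion $\lambda L\subset L$ gives $f(\lambda x)\le\lambda f(x)$. Hence $f(0)=0$, and $f$ takes the value $1$ at most once on each ray. As in the first part of the proof of Theorem 1, the set

$$\{f\le1\}=\{x\in X\mid\rho(x,L)\le\varepsilon\}$$

is star-shaped. By compactness of $X$ every trajectory eventually stays in it, so it contains $M$. Letting $\varepsilon\to0$ gives $M\subset\operatorname{cl}L$.

2\. *$\operatorname{cl}L\subset W$.* The graph $G=\{(x,y)\mid x\in X,\ y\in a(x)\}$ is compact, since $a$ is Hausdorff continuous with closed values in $X$. Let $h$ be in equilibrium. The set $W_h$ is closed, being the projection of the compact set $\{(x,y)\in G\mid h(x)=h(y)\}$ to the first factor.

If $x$ is a subsequential limit of a trajectory $(x_k)$, some subsequence of the pairs $(x_k,x_{k+1})$ tends to a point $(x,y)\in G$. The whole sequence $h(x_k)$ is nonincreasing and nonnegative, so it converges. Therefore $h(x)=h(y)$, and $x\in W_h$.

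3\. *$W\subset H$.* Fix any $x\in X$. The set $R=R(x)$ is the union of the sets $a(y)$ over $y\in\{x\}\cup R$. Let $g$ be the infimum of their gauges, a nonnegative, positively homogeneous function. These gauges are equicontinuous on the unit sphere because $\Sigma$ is compact. Hence $g$ is continuous on the sphere, and so on $E_n$. By (2),

$$\{g<1\}\subset R\subset\{g\le1\},\qquad\text{and therefore}\qquad \operatorname{cl}R=\{g\le1\}. \tag{4}$$

The function $h=\max\{1,g\}$ is in equilibrium. Indeed, if $u\in X$ and $t>h(u)$, then $t>1$ and $u/t\in R$. By (3) we have $a(u)/t\subset a(u/t)\subset R$, so $h\le t$ on $a(u)$, and we may let $t$ decrease to $h(u)$.

Since $a(x)\subset R$, we have $h=1$ on $a(x)$. If $x\in W$, it follows that $h(x)=1$, and $x\in\operatorname{cl}R$ by (4).

4\. *$H\subset\operatorname{cl}L$.* Let $x\in H$. By (4) there is a path from $x$ to $\lambda x$ for each $\lambda\in(0,1)$. Given $\nu\in(0,1)$, choose numbers $1>\mu_1>\mu_2>\cdots$ tending to $\nu$. Multiplying a path from $x$ to $(\mu_{j+1}/\mu_j)x$ by $\mu_j$ gives a path from $\mu_jx$ to $\mu_{j+1}x$. Joined end to end, these paths form a trajectory through all the points $\mu_jx$, so $\nu x\in L$. Letting $\nu\to1$ gives $x\in\operatorname{cl}L$. ∎

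**Remark.** The truncated gauge in step 3 and the joining of rescaled paths in step 4 come from [1]. Step 2 is the usual argument for LaSalle's invariance principle [10]. Together with step 1 it proves the inclusion $M\subset W$, which [1] quotes from [9].
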